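# INVERSE EIGENVALUE PROBLEMS WITHOUT THE EIGENVALUES: GAUSSIAN FAMILIES UP TO THE CROSSING RULE COUNT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A multiple eigenvalue makes the symmetric inverse eigenvalue problem overdetermined, and Friedland, Nocedal and Overton restored the balance by leaving some eigenvalues unspecified. We ask whether all of them can be left unspecified, along with the multiplicities and the starting point. We answer this for affine families of large order $n$ which have $m\ge n$ independent Gaussian basis matrices and pass through an arbitrary fixed matrix. Let $s$ be the sum of $t(t-1)/2$ over those multiplicities $t$ which are at least a constant $t_0(\epsilon)$. If $m\le(1-\epsilon)s$, then with high probability a new iteration reduces the error at a linear rate for $n^{1/8}$ steps. It is given only the family, $\epsilon$, and a bound on the norm of the solution. Under a weak separation condition on the distinct eigenvalues, a Newton-like method then converges quadratically. The bound on $m$ is asymptotically best possible when every multiple eigenvalue has large multiplicity. For $n$ parameters and one multiple eigenvalue, the critical multiplicity is asymptotic to $\sqrt{2n}$.

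## §1. INTRODUCTION

Consider real symmetric $n\times n$ matrices depending on $m$ parameters,

$$A(c)=A_0+\sum_{k=1}^m c_kA_k. \tag{1.1}$$

In an inverse eigenvalue problem one is told the eigenvalues of $A^*=A(c^*)$ and must find $c^*$. Friedland, Nocedal and Overton (1985) pointed out that an eigenvalue of multiplicity $t$ supplies $t(t-1)/2$ more equations than it appears to. They accordingly deleted that many of the other eigenvalues from the data, and gave locally quadratically convergent methods for the problem which remains.

When the multiplicities are large, the hidden equations alone outnumber the parameters. This suggests deleting every eigenvalue.

PROBLEM 1. *Given the family (1.1), and given only that many eigenvalues of $A(c^*)$ coincide, find $c^*$.*

Let $t_1,\dots,t_r$ be the multiplicities of the distinct eigenvalues of $A^*$. By the crossing rule of von Neumann and Wigner (1929), the matrices with these multiplicities form a manifold of codimension

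$$d=\sum_{j=1}^r\Big(\frac{t_j(t_j+1)}2-1\Big). \tag{1.2}$$

We therefore cannot expect to determine more than $d$ parameters. The count does not say whether $c^*$ can actually be found when $m<d$. Away from $c^*$ a multiple eigenvalue splits and mixes with its neighbors, and we are not told where it was, or which eigenvalues belonged to it.

We show that for Gaussian families the count can nonetheless be attained, up to a factor $1-\epsilon$ and the contribution of small multiplicities. For each $\epsilon\in(0,1)$ we find an integer $t_0$, and we put

$$s=\sum_{j:\ t_j\ge t_0}\frac{t_j(t_j-1)}2. \tag{1.3}$$

Let $A^*$ be any fixed matrix, let $A_1,\dots,A_m$ be independent Gaussian matrices, and suppose that $n$ is large and $n\le m\le(1-\epsilon)s$. Given a bound $R$ for $\|c^*\|$, our method produces, with high probability, iterates satisfying

$$\|c^\nu-c^*\|\le 2\sqrt m\,R\,(1-\epsilon/4)^{\nu/2},\qquad \nu\le n^{1/8}.$$

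This requires nothing of the positions of the eigenvalues. If distinct eigenvalues are also separated by at least $n^6$ times the final error bound, a local method takes over and converges quadratically.

In §1.1 we review earlier work. In §2 we describe the local method, show that the restriction on $m$ is needed, and introduce the global method. The analysis occupies §3. Its central point is that the hidden equations are not lost when a multiple eigenvalue is dispersed by noise, however large the noise may be. In §4 we comment on the limits of the results.

### §1.1 Earlier Work.

Berkolaiko and Parulekar (2021) locate double and triple eigenvalues of unspecified value by a Newton-like iteration. Like the methods of Friedland, Nocedal and Overton, it needs a good starting point. The projection methods of Hald (1972) and Chen and Chu (1996) decrease a residual from any start, but they use the target eigenvalues and need not reach a solution. The convex relaxations of Candogan, Soh and Chandrasekaran (2019) also use the spectrum.

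The closest work concerns matrix recovery. A set of Gaussian linear measurements of $A^*$ confines it to a uniformly random affine space, and low rank means that zero is a multiple eigenvalue. Romanov and Gavish (2018) found experimentally that a message passing iteration comes close to the dimension count for low rank matrices. Maillard, Troiani, Martin, Krzakala and Zdeborová (2024) obtained that count as the threshold for perfect recovery when $A^*$ has a known Wishart distribution, and gave evidence that their iteration attains it. Xu, Maillard, Zdeborová and Krzakala (2025) proved the formula for the optimal error.

In those papers $m$ and $d$ are of order $n^2$. Here they may be as small as order $n$, as in the classical inverse problem, and the multiple eigenvalues may then make up a vanishing fraction of the spectrum. Moreover $A^*$ is not drawn from a distribution, and its multiple eigenvalues may lie anywhere.

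Several of our tools are borrowed. The iteration has the form of approximate message passing, due to Donoho, Maleki and Montanari (2009). We analyze it by the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011); see also Berthier, Montanari and Nguyen (2020), and Li and Wei (2022) for growing numbers of steps. Our residual is a regularized and thresholded form of the eigenvalue correction of Bun, Allez, Bouchaud and Potters (2016). The quantity $\|v\|^2$ below is, up to normalization, the finite free Fisher information; see Garza-Vargas, Srivastava and Stier (2026).

### §1.2 Notation and Definitions.

Let $\mathcal S$ be the space of symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and dimension $N=n(n+1)/2$. A *Gaussian matrix* is a standard normal vector in $\mathcal S$. We write $Gc=\sum c_kA_k$, so that $(G^TX)_k=\langle A_k,X\rangle$.

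The symbol $\|\cdot\|$ denotes the Euclidean norm on vectors and on $\mathcal S$, and the operator norm on linear maps. We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Constants implied by $O(\cdot)$ depend only on $\epsilon$.

The vector of eigenvalues of $X$, in nondecreasing order, is $\lambda(X)$, and $\lambda^*=\lambda(A^*)$. For any vector $x\in\mathbf R^n$ we abbreviate $x_i-x_j$ to $x_{ij}$. If $x$ is strictly increasing we define

$$v_i(x)=\sum_{j\ne i}\frac1{x_{ij}},\qquad w_i(x)=\sum_{j\ne i}\frac1{x_{ij}^2}.$$

For two such vectors,

$$v(x)-v(x')=-\mathcal L\,(x-x'), \tag{1.4}$$

where $\mathcal L$ is the graph Laplacian with the positive weights $1/(x_{ij}x'_{ij})$.

## §2. FORMULATION AND METHODS

### §2.1 The Count and a Local Method.

Let $Q=[Q_1\dots Q_r]$ be orthogonal, with $t_j$ columns in $Q_j$. Let $\Pi_QX$ be the list of the traceless parts of the blocks $Q_j^TXQ_j$. Then $\Pi_Q$ may be regarded as an orthogonal projection onto a space of dimension $d$. If $Q^*$ is a fixed matrix of eigenvectors of $A^*$, the kernel of $\Pi_{Q^*}$ is the tangent space at $A^*$ to the manifold of matrices with the same multiplicities.

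PROPOSITION 2.1. *Let $A^*$ be fixed, let $A_1,\dots,A_m$ be independent Gaussian matrices, and let $d<m\le N$. Almost surely, the matrices of the family which are near $A^*$ and have the same multiplicities form a manifold of dimension $m-d>0$.*

PROOF: The map $G$ is almost surely injective. In orthonormal bases $\Pi_{Q^*}G$ is a $d\times m$ matrix of independent standard normal entries, so it is almost surely onto. The intersection is therefore transversal. ∎

If every multiple eigenvalue has multiplicity at least $t_0$, then $d\le(1+2/t_0)s$. In that case the condition $m\le(1-\epsilon)s$ is essentially the weakest possible.

Near the solution the multiplicities can be read from the spectrum. We may then use Modified Method I of Friedland, Nocedal and Overton, in least squares form and with the eigenvalues left free.

**Method 1.**

Choose a starting value $c$ and a tolerance. Divide the eigenvalues of $A(c)$ into groups by cutting at each gap larger than the tolerance. Keep these group sizes, and repeat:

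1. Find a matrix of eigenvectors $Q$ of $A(c)$, partitioned according to the groups.
2. Replace $c$ by the vector $\bar c$ which minimizes $\|\Pi_QA(\bar c)\|$.

### §2.2 A Global Method.

Hald's method moves against the residual $Q\,diag(\lambda-\lambda^*)Q^T$. We need a substitute for $\lambda-\lambda^*$ which can be computed from $\lambda$ alone. Gaussian noise of variance $\tau$ drives the eigenvalues apart in the direction $v(\lambda)$, which suggests $\tau v(\lambda)$. This vector is too sensitive to close pairs, and it collects a little noise from every simple eigenvalue. We correct both defects.

Let $L=640/\epsilon$. For $z\in\mathbf R^n$, let $P(z)$ be the strictly increasing vector $x$ which minimizes the strongly convex function

$$\tfrac12\|x-z\|^2-\frac\tau L\sum_{i>j}\log x_{ij}.$$

It satisfies

$$L\,(P(z)-z)=\tau\,v(P(z)). \tag{2.1}$$

Let $\operatorname{Iso}(z)$ be the nondecreasing vector nearest to $z$. For a threshold $h\ge0$ define

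$$f(z)=z-\operatorname{Iso}\big((1+L)z-LP(z)\big),\qquad \varphi_i(z)=\operatorname{sign}f_i(z)\,\big(|f_i(z)|-h\sqrt\tau\big)_+ . \tag{2.2}$$

The *residual* of $X=Q\,diag(\lambda)Q^T$, where $\lambda=\lambda(X)$, is

$$F_{\tau,h}(X)=Q\,diag(\varphi(\lambda))\,Q^T .$$

LEMMA 2.1. *The maps $f$ and $\varphi$ are $4L$-Lipschitz in both $\ell_2$ and $\ell_\infty$. If $\lambda$ is nondecreasing and $i>j$, then*

$$-L\lambda_{ij}\le\varphi_{ij}(\lambda)\le\lambda_{ij}. \tag{2.3}$$

*The residual $F=F_{\tau,h}$ is well defined and $6L$-Lipschitz on $\mathcal S$.*

PROOF: By (1.4) and (2.1), $P(z)-P(z')=(I+\tau\mathcal L/L)^{-1}(z-z')$, and this inverse is doubly stochastic. Hence $P$ is nonexpansive in both norms. So is Iso, since it is a projection on a convex set and its entries are given by a min-max of averages. This proves the first claim.

Let $a=\operatorname{Iso}(z)$. If $a_i<a_{i+1}$, optimality gives $z_i\le a_i$ and $z_{i+1}\ge a_{i+1}$. Thus $0\le a_{i+1,i}\le(z_{i+1,i})_+$. For $z=(1+L)\lambda-LP(\lambda)$ the right side is at most $(1+L)\lambda_{i+1,i}$. This gives (2.3) for $f$. Thresholding multiplies each difference $f_{ij}$ by a number in $[0,1]$, so (2.3) holds for $\varphi$. In particular $F$ does not depend on the choice of $Q$.

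Given $X$ and $X'$, let $Y$ have the eigenvalues of $X$ and the eigenvectors $q_j'$ of $X'$. By (2.3),

$$\|F(X)-F(Y)\|^2=\sum_{i,j}(q_i^Tq_j')^2\varphi_{ij}^2\le L^2\|X-Y\|^2 .$$

The Hoffman–Wielandt inequality gives $\|Y-X'\|\le\|X-X'\|$. Hence $\|F(X)-F(Y)\|\le2L\|X-X'\|$ and $\|F(Y)-F(X')\|\le4L\|X-X'\|$. ∎

Call $X$ *regular* if its eigenvalues are distinct and $\varphi$ is differentiable at $\lambda(X)$ for each threshold under consideration. Almost every $X$ is regular. In the eigenbasis of a regular matrix, the derivative $DF$ acts by $D\varphi$ on the diagonal and multiplies the $(i,j)$ entry by $r_{ij}(\lambda)=\varphi_{ij}(\lambda)/\lambda_{ij}$. Therefore

$$\operatorname{tr}DF=\operatorname{tr}D\varphi+\sum_{i<j}r_{ij},\qquad \|DF\|_{HS}^2=\|D\varphi\|^2_{HS}+\sum_{i<j}r_{ij}^2. \tag{2.4}$$

We say that $h$ is *acceptable* at $X$ if the number $b=\operatorname{tr}DF(X)$ satisfies

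$$b\ge m,\qquad m\,\max\big\{\|F(X)\|^2/\tau,\ \|DF(X)\|_{HS}^2\big\}\le(1-\tfrac34\epsilon)\,b^2. \tag{2.5}$$

**Method 2.**

Set $\rho=(1-\epsilon/4)^{1/2}$, $\sigma_\nu=\rho^\nu\sqrt m\,R$ and $Z_{-1}=0$. Draw $c^0$ from $N(0,R^2I)$. Let $V_\nu$ and $W_\nu$ be independent Gaussian matrices.

For $\nu=0,1,2,\dots$

1. Form $X_\nu=A(c^\nu)+mZ_{\nu-1}+\sigma_\nu V_\nu/n$ and find its eigenvalues and eigenvectors.
2. With $\tau=\sigma_\nu^2$, try $h^2=0,1,2,4,8,\dots$, up to $n$, until an acceptable threshold $h_\nu$ is found. Stop if there is none. Let $b_\nu$ be the corresponding trace, and let $\Psi_\nu=F_{\tau,h_\nu}/b_\nu$.
3. Set $Z_\nu=\Psi_\nu(X_\nu)+\zeta_\nu W_\nu$, where $\zeta_\nu\ge0$ solves
$$\|\Psi_\nu(X_\nu)\|^2+N\zeta_\nu^2=\sigma_{\nu+1}^2/m .$$
4. Set $c^{\nu+1}=c^\nu-G^TZ_\nu$.

The term $mZ_{\nu-1}$ is the usual correction of message passing, intended to make $X_\nu-A^*$ resemble Gaussian noise. The matrix $W_\nu$ holds the noise level to the schedule $\sigma_\nu$, so that this level never has to be estimated. The small term involving $V_\nu$ makes $X_\nu$ regular with probability one.

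With $\alpha=1-\epsilon/2$ we have $1-\frac34\epsilon\le\alpha\rho^2$. Thus (2.5) implies

$$\|\Psi_\nu(X_\nu)\|^2\le\frac{\alpha\sigma_{\nu+1}^2}m,\qquad \|D\Psi_\nu(X_\nu)\|_{HS}^2\le\frac{\alpha\rho^2}m,\qquad \operatorname{Lip}\Psi_\nu\le\frac{6L}m, \tag{2.6}$$

where $b_\nu$ and $h_\nu$ are held fixed. In particular Step 3 is well defined.

## §3. CONVERGENCE ANALYSIS

We work under the following hypotheses. The integer $t_0=t_0(\epsilon)$ in (1.3) will be fixed in Lemma 3.5.

**Assumption 3.1**

(i) $A^*\in\mathcal S$ is fixed, and $A_1,\dots,A_m$ are independent Gaussian matrices.

(ii) $A(c^*)=A^*$ and $\|c^*\|\le R$. The vector $c^*$ may depend on $A_1,\dots,A_m$.

(iii) $n\le m\le(1-\epsilon)s$.

In §3.1 we describe the spectrum of $A^*$ plus Gaussian noise. In §3.2 we show that such a spectrum always admits an acceptable threshold. In §3.3 we show that the matrices $X_\nu$ have such spectra.

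### §3.1 The Splitting of Multiple Eigenvalues.

LEMMA 3.1. *Let $x$ be strictly increasing, and write $v=v(x)$, $w=w(x)$. For all $z\in\mathbf R^n$,*

$$\langle z,v\rangle=\sum_{i<j}\frac{z_{ij}}{x_{ij}},\qquad \|v\|^2=\sum_iw_i,\qquad \sum_{i<j}\frac{z_{ij}v_{ij}}{x_{ij}^2}=2\sum_{i<j}\frac{z_{ij}}{x_{ij}^3}. \tag{3.1}$$

*If $I=\{i:w_i>\ell\}$ for some $\ell>0$, then*

$$\sum_{i\in I}v_i^2\ge\sum_{i\in I}w_i-23\sqrt{\ell|I|}\;\|v\|. \tag{3.2}$$

PROOF: The identities (3.1) are classical. The first follows by pairing terms. For distinct $i,j,l$ we have

$$\frac1{x_{ij}x_{il}}+\frac1{x_{ji}x_{jl}}+\frac1{x_{li}x_{lj}}=0 .$$

Expand $v_i^2$ and sort the triples by the number of their members in a set $I$. This gives, for any $I$,

$$\sum_{i\in I}v_i^2=\sum_{i\in I}w_i+\sum_{i\in I}\Big(\sum_{j\notin I}\frac1{x_{ij}}\Big)^2-\sum_{j\notin I}\Big(\sum_{i\in I}\frac1{x_{ij}}\Big)^2. \tag{3.3}$$

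Taking all indices in $I$ gives the second identity. Differentiating that identity in the direction $z$ gives the third.

Let $\Delta_i=\min_{j\neq i}|x_{ij}|$, so that $\Delta_i\ge w_i^{-1/2}$. The weighted Hilbert inequality of Montgomery and Vaughan (1974) states that the skew-symmetric matrix with off-diagonal entries $\sqrt{\Delta_i\Delta_j}/x_{ij}$ has norm at most $3\pi/2$. Hence

$$\sum_{j\notin I}\Delta_j\Big(\sum_{i\in I}\frac1{x_{ij}}\Big)^2\le23\sum_{i\in I}\frac1{\Delta_i}\le23\sqrt{|I|}\;\|v\| .$$

Since $\Delta_j\ge\ell^{-1/2}$ for $j\notin I$, (3.2) follows from (3.3). ∎

For strictly increasing $\lambda$, let $\gamma(\tau;\lambda)$ solve

$$\dot\gamma=\tfrac12v(\gamma),\qquad\gamma(0)=\lambda. \tag{3.4}$$

The solution exists for all $\tau>0$, because $\prod_{i>j}\gamma_{ij}$ increases while $\|\gamma\|^2$ grows linearly. Its entries are the zeros of the polynomial

$$\exp\Big(-\frac\tau4\frac{d^2}{dx^2}\Big)\prod_i(x-\lambda_i), \tag{3.5}$$

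since simple zeros of (3.5) obey (3.4). This extends $\gamma$ continuously to all nondecreasing $\lambda$. We write

$$\gamma(\tau)=\gamma(\tau;\lambda^*),\qquad\kappa(\tau)=\tau\|v(\gamma(\tau))\|^2 .$$

LEMMA 3.2. *For every $\tau>0$ the vector $\gamma=\gamma(\tau)$ is strictly increasing, and the following hold.*

*(i) $\tau v_{ij}(\gamma)/\gamma_{ij}\le1$ for all $i\ne j$.*

*(ii) If $C$ is the set of indices of an eigenvalue of $A^*$ of multiplicity $t$, then $\tau\sum_{i\in C}w_i(\gamma)\ge t(t-1)/2$. In particular $\kappa(\tau)\ge s$.*

*(iii) $\kappa(\tau)$ is nondecreasing and $\kappa(\tau)/\tau$ is nonincreasing.*

*(iv) If $\Gamma$ is a Gaussian matrix, then with probability at least $1-e^{-\sqrt n/5}$,*
$$\|\lambda(A^*+\sqrt\tau\,\Gamma)-\gamma\|_4\le2n^{1/4}\sqrt\tau .$$

PROOF: We have

$$v_{i+1}(x)-v_i(x)=\frac2{x_{i+1,i}}-\sum_{l\ne i,i+1}\frac{x_{i+1,i}}{x_{i+1,l}\,x_{il}}. \tag{3.6}$$

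When the $i$th gap $x_{i+1,i}$ is fixed, this is a nondecreasing function of each of the other gaps. The gaps in (3.4) thus form a cooperative system. By the comparison theorem for such systems, enlarging the initial gaps can only enlarge the gaps at later times. This persists for nondecreasing data by continuity. For $\lambda=0$ the polynomial (3.5) is a scaled Hermite polynomial, which has simple zeros. Comparison with this case shows that $\gamma(\tau)$ is strictly increasing.

Next, $\gamma(a^2\tau;a\lambda^*)=a\gamma(\tau;\lambda^*)$. For $a\ge1$ the gaps of $a\lambda^*$ are at least those of $\lambda^*$. Therefore

$$|\gamma_{ij}(\tau)|/\sqrt\tau\quad\text{is nonincreasing in }\tau. \tag{3.7}$$

Differentiating (3.7) gives (i). It also follows that each $\tau w_i(\gamma(\tau))$ is nondecreasing, and hence so is their sum $\kappa$. The derivative of $\|v(\gamma)\|^2$ is $-\sum_{i<j}v_{ij}^2/\gamma_{ij}^2\le0$. This proves (iii).

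By the same monotonicity it is enough to prove (ii) in the limit $\tau\to0$. Let $\mu$ be the eigenvalue. Substitute $\mu+\sqrt\tau\,x$ in (3.5) and divide by $\tau^{t/2}$. The limit is a nonzero multiple of $\exp(-\frac14d^2/dx^2)x^t$. Hence $(\gamma_i-\mu)/\sqrt\tau$, $i\in C$, tends to the vector $z=\gamma(1;0)\in\mathbf R^t$. Since $\sqrt\tau\,z$ solves (3.4), we have $z=v(z)$. By (3.1),

$$\sum_i w_i(z)=\langle z,v(z)\rangle=t(t-1)/2 .$$

For (iv), suppose first that $A^*$ has distinct eigenvalues, and add to it a standard Brownian motion in $\mathcal S$. The eigenvalues remain distinct and satisfy $d\lambda=dB+\frac12v(\lambda)d\tau$, where $B$ is a standard Brownian motion in $\mathbf R^n$ (Dyson (1962); see Anderson, Guionnet and Zeitouni (2010), §4.3). By (1.4), $y=\lambda-\gamma$ satisfies $dy=dB-\frac12\mathcal Ly\,d\tau$. The drift cannot increase $\sum y_i^2$ or $\sum y_i^4$. Itô's formula therefore gives $E\|y\|^2\le n\tau$, and then $E\|y\|_4^4\le3n\tau^2$. By continuity this bound holds for all $A^*$. Finally $\|y\|_4$ is a $\sqrt\tau$-Lipschitz function of $\Gamma$, and (iv) follows from Gaussian concentration. ∎

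Part (ii) says that each multiple eigenvalue retains its $t(t-1)/2$ equations at every noise level. We now show that the residual can collect them.

### §3.2 Existence of an Acceptable Threshold.

All the constructions commute with scaling, so in the proofs of this subsection we take $\tau=1$. We write $\gamma=\gamma(1)$, $\kappa=\kappa(1)$ and $x=P(\gamma)$. Put $\eta=\epsilon/64$, and note that $(1+1/L)^2\le1+\eta/4$. We first evaluate the residual at $\gamma$ itself.

LEMMA 3.3. *We have $x_{ij}/\gamma_{ij}\le1+1/L$, $f(\gamma)=v(x)$ and $\|f(\gamma)\|^2\le\kappa$. For any threshold, if $S$ is the support of $\varphi(\gamma)$, then*

$$\sum_{i<j}r_{ij}(\gamma)\ge\|\varphi(\gamma)\|^2,\qquad \sum_{i<j}r_{ij}(\gamma)^2\le(1+\eta/4)\sum_{\substack{i\ne j\\ \{i,j\}\cap S\ne\emptyset}}\frac1{x_{ij}^2}. \tag{3.8}$$

PROOF: Let $a$ be the largest of the ratios $x_{i+1,i}/\gamma_{i+1,i}$, attained at $i$. The vector $a\gamma$ has the same $i$th gap as $x$, and its other gaps are no smaller. By (2.1), (3.6) and Lemma 3.2(i),

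$$L(a-1)\gamma_{i+1,i}=v_{i+1,i}(x)\le v_{i+1,i}(a\gamma)\le\gamma_{i+1,i}/a .$$

Hence $a\le1+1/L$. It follows that $(1+L)\gamma-Lx$ is already nondecreasing, so $f(\gamma)=L(x-\gamma)=v(x)$.

We now omit the argument $\gamma$. The number $r_{ij}$ is $f_{ij}/\gamma_{ij}=L(x_{ij}/\gamma_{ij}-1)$ multiplied by a factor in $[0,1]$. Thus $r_{ij}>0$ only if $x_{ij}/\gamma_{ij}>1$, and $r_{ij}<0$ only if $x_{ij}/\gamma_{ij}<1$. In all cases

$$\varphi_{ij}/x_{ij}\le r_{ij}\le1. \tag{3.9}$$

Summing, and using (3.1), we obtain $\sum r_{ij}\ge\langle\varphi,f\rangle\ge\|\varphi\|^2$. For $h=0$ this reads $\langle f,v(\gamma)\rangle\ge\|f\|^2$, so $\|f\|^2\le\kappa$.

Since $\varphi_{ij}^2\le\varphi_{ij}f_{ij}$, the third identity in (3.1) gives

$$\sum_{i<j}r_{ij}^2\le(1+\eta/4)\sum_{i<j}\frac{\varphi_{ij}v_{ij}(x)}{x_{ij}^2}=(1+\eta/4)\sum_{i\ne j}\frac{\varphi_{ij}}{x_{ij}}\cdot\frac1{x_{ij}^2}.$$

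The terms with $i,j\notin S$ vanish, and (3.9) bounds the others. ∎

The next lemma allows us to replace $\gamma$ by an actual spectrum, whose gaps may be arbitrarily small.

LEMMA 3.4. *There is a constant $C_0=C_0(\epsilon)$ with the following property. Let $X$ be regular, let $0<\delta\le1$, and suppose that*

$$\lambda=\lambda(X)=\gamma+z'+z,\qquad\|z'\|_\infty\le B,\qquad\|z\|\le\delta\sqrt\kappa .$$

*Let $S'$ be the union of the supports of $\varphi(\lambda)$ and $\varphi(\gamma)$ if $h>0$, and the set of all indices if $h=0$. If $(B^2+1)|S'|\le\delta^2\kappa$, then*

$$\|F(X)\|^2,\qquad\operatorname{tr}DF(X),\qquad\|DF(X)\|_{HS}^2$$

*differ by at most $C_0\sqrt\delta\,\kappa$ from $\|\varphi(\gamma)\|^2$, $\sum_{i<j} r_{ij}(\gamma)$ and $\sum_{i<j} r_{ij}(\gamma)^2$ respectively.*

PROOF: Put $y=\lambda-\gamma$ and $p=\varphi(\lambda)-\varphi(\gamma)$. Since $p$ is supported on $S'$, Lemma 2.1 gives

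$$\|p\|\le4L\big(B\sqrt{|S'|}+\|z\|\big)\le8L\delta\sqrt\kappa .$$

This settles $\|F(X)\|^2$. For $i\notin S'$ the function $\varphi_i$ vanishes at $\lambda$ and does not change sign nearby, so its gradient is zero. Hence the terms involving $D\varphi$ in (2.4) are $O(|S'|)=O(\delta^2\kappa)$. It remains to compare $r(\lambda)$ with $r(\gamma)$. Both vanish on pairs which do not meet $S'$.

Let $M_i=\max_{j\ne i}|i-j|/|\gamma_{ij}|$. By the inequality of the harmonic and arithmetic means, $|i-j|/|\gamma_{ij}|$ is at most the average of the reciprocal gaps between $i$ and $j$. The squares of the reciprocal gaps sum to at most $\kappa$, so the Hardy–Littlewood maximal inequality in $\ell_2$ gives $\sum M_i^2=O(\kappa)$. Also $\sum_{l\ge1}\min(1,a^2/l^2)\le2a$ for $a\ge0$. Thus every nonnegative vector $\xi$ satisfies

$$\sum_{i<j}\min\Big(1,\frac{(\xi_i+\xi_j)^2}{\gamma_{ij}^2}\Big)\le\sum_{i\ne j}\min\Big(1,\frac{4\xi_i^2M_i^2}{(i-j)^2}\Big)\le8\sum_i\xi_iM_i=O(\|\xi\|\sqrt\kappa). \tag{3.10}$$

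Take $\xi_i=|p_i|+|z_i|+2B$ on $S'$ and $\xi_i=|z_i|$ elsewhere. Then $\|\xi\|=O(\delta\sqrt\kappa)$, and $|p_{ij}|+|y_{ij}|\le\xi_i+\xi_j$ for every pair meeting $S'$. Now

$$r_{ij}(\lambda)-r_{ij}(\gamma)=\frac{p_{ij}-r_{ij}(\lambda)y_{ij}}{\gamma_{ij}},$$

and all the $r_{ij}$ lie in $[-L,1]$. By (3.10), the sum of the squares of these differences is $O(\delta\kappa)$. Since $\sum r_{ij}(\gamma)^2\le2\kappa$ by Lemma 3.3, the claim about $\|DF\|_{HS}^2$ follows.

For the trace, let $\mu=(\lambda+\gamma)/2$ and $\vartheta_{ij}=y_{ij}/(\lambda_{ij}+\gamma_{ij})$. Then $|\vartheta_{ij}|\le\min(1,|y_{ij}/\gamma_{ij}|)$, and

$$r_{ij}(\lambda)-r_{ij}(\gamma)=\frac{p_{ij}}{\mu_{ij}}-\vartheta_{ij}\big(r_{ij}(\lambda)+r_{ij}(\gamma)\big).$$

The first terms sum to $\langle p,v(\mu)\rangle$. Since $\mu_{ij}/\gamma_{ij}\ge\frac12$, (3.1) gives $\|v(\mu)\|^2\le4\kappa$, so this sum is $O(\delta\kappa)$. The second terms sum to $O(\sqrt\delta\,\kappa)$, by (3.10) and the Cauchy–Schwarz inequality. ∎

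LEMMA 3.5. *There are $t_0$ and $\delta_0>0$, depending only on $\epsilon$, such that the following holds for large $n$ under Assumption 3.1(iii). If $X$ is regular and*

$$\lambda(X)=\gamma(\tau)+y'+y'',\qquad\|y'\|_4\le3n^{1/4}\sqrt\tau,\qquad\|y''\|\le\delta_0\sqrt{\tau\kappa(\tau)}, \tag{3.11}$$

*then one of the thresholds in Step 2 is acceptable at $X$.*

PROOF: Again let $\tau=1$, and write $w_i=w_i(x)$. Lemma 3.3 gives

$$w_i\ge\frac{w_i(\gamma)}{1+\eta/4},\qquad\sum_iw_i=\|f(\gamma)\|^2\le\kappa. \tag{3.12}$$

Note also that $\|y'\|\le3\sqrt n$ and $\kappa\ge s\ge n$. We shall find a threshold and a number $\Omega$ such that

$$\Omega\ge(1-\eta)s,\qquad\|\varphi(\gamma)\|^2\ge(1-\eta)\Omega,\qquad\sum_{i<j} r_{ij}(\gamma)^2\le(1+\eta)\Omega, \tag{3.13}$$

and such that the errors in Lemma 3.4 are at most $\eta\Omega$.

This is enough. Indeed, with $\Omega'=\|\varphi(\gamma)\|^2\ge(1-2\eta)s$, we obtain $b\ge(1-2\eta)\Omega'\ge m$ from (3.8). The maximum in (2.5) is at most $(1+4\eta)\Omega'$. Its ratio to $b^2$ is therefore at most

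$$\frac{1+4\eta}{(1-2\eta)^3s}\le\frac{1+\epsilon/4}s\le\frac{1-3\epsilon/4}m .$$

Choose $\delta_1\le1$ with $C_0\sqrt{\delta_1}\le\eta/2$, and let $C_1=36/\delta_1^2$. Choose $\delta_2\le\delta_1$ with $C_0C_1\sqrt{\delta_2}\le\eta/2$, and let $\delta_0=\delta_2/2$.

*Case I* ($\kappa\ge C_1n$). Take $h=0$ and $\Omega=\sum w_i$. Then (3.13) follows from (3.8) and (3.12). Lemma 3.4 applies with $B=0$ and $\delta=\delta_1$, and its errors are at most $\eta\kappa/2\le\eta\Omega$.

*Case II* ($\kappa<C_1n$). Now $\kappa\le C_1s$. The noise in the simple eigenvalues is no longer negligible, and the threshold must remove it.

Let $B=18/\delta_2$. The entries of $y'$ which exceed $B$ in modulus have Euclidean norm at most $\|y'\|_4^2/B\le\delta_2\sqrt\kappa/2$. So $\lambda$ has the form required in Lemma 3.4, with $\delta=\delta_2$. Both $\|f(\gamma)\|$ and $\|f(\lambda)\|$ are $O(\sqrt\kappa)$, whence $|S'|=O(\kappa/h^2)$. There is consequently a power of two $\ell_0=\ell_0(\epsilon)$ such that Lemma 3.4 applies whenever $h^2\ge\ell_0$. Its errors are then at most $\eta s/2$.

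Choose a negative power of two $\beta$ with $25C_1\sqrt\beta\le\eta/4$. Let $J=\lceil2/\beta^2\rceil$ and $\ell_j=2^j\ell_0$. By (3.12),

$$\sum_{j=1}^J\ell_j\,\#\{i:w_i>\ell_j\}\le2\kappa .$$

For one of these levels $\ell$, the set $I=\{i:w_i>\ell\}$ thus satisfies $\ell|I|\le\beta^2\kappa$. We take

$$h^2=\ell/\beta,\qquad\Omega=\sum_{i\in I}w_i .$$

This threshold is among those of Step 2 when $n$ is large. We verify the three inequalities (3.13) in turn.

At most $2s/(t_0-1)$ indices belong to eigenvalues of multiplicity at least $t_0$. By Lemma 3.2(ii) and (3.12),

$$\Omega\ge\frac s{1+\eta/4}-\frac{2\ell s}{t_0-1}\ge(1-\eta)s,$$

provided we fix $t_0\ge1+4\ell_J/\eta$. In particular $\eta s/2\le\eta\Omega$.

Next, $h^2|I|\le\beta\kappa$. Using (3.2) with $f=f(\gamma)=v(x)$, we find

$$\|\varphi(\gamma)\|^2\ge\sum_{i\in I}(f_i^2-2h|f_i|)\ge\Omega-23\beta\kappa-2\sqrt\beta\,\kappa\ge\Omega-\eta s/4 .$$

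Finally, the support $S$ of $\varphi(\gamma)$ satisfies $\ell|S|\le\ell\kappa/h^2=\beta\kappa$. Each $x_i$ with $i\notin I$ is at distance at least $\ell^{-1/2}$ from every other entry of $x$. Hence $\sum_{i\notin I,\,i\ne j}x_{ij}^{-2}\le\pi^2\ell/3$ for every $j$. The last sum in (3.8) is therefore at most

$$\sum_{i\in I}w_i+\sum_{i\in S\setminus I}w_i+\sum_{j\in S}\ \sum_{i\notin I,\,i\ne j}\frac1{x_{ij}^2}\le\Omega+5\ell|S|\le\Omega+\eta s/4 .$$

This completes the proof of (3.13). ∎

### §3.3 Convergence of the Methods.

We need a version of Stein's identity which holds with high probability. It comes from the Gaussian change of variables formula of Ramer (1974).

LEMMA 3.6. *Let $\Phi:\mathcal S\to\mathcal S$ be Lipschitz, let $a>0$ satisfy $a\operatorname{Lip}\Phi\le\frac12$, and let $\Gamma$ be a Gaussian matrix. With probability at least $1-2e^{-q}$,*

$$|\langle\Gamma,\Phi(\Gamma)\rangle-\operatorname{tr}D\Phi(\Gamma)|\le q/a+a\big(\|\Phi(\Gamma)\|^2+\|D\Phi(\Gamma)\|_{HS}^2\big).$$

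PROOF: The map $X\mapsto X-a\Phi(X)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives

$$E\Big[\det(I-aD\Phi)\exp\big(a\langle\Gamma,\Phi\rangle-\tfrac12a^2\|\Phi\|^2\big)\Big]=1 .$$

The logarithmic series shows that $\log\det(I-aD\Phi)\ge-a\operatorname{tr}D\Phi-a^2\|D\Phi\|_{HS}^2$. Apply Markov's inequality, and repeat with $-\Phi$. ∎

THEOREM 3.1. *For each $\epsilon\in(0,1)$ there are $t_0$ and $n_0$ such that the following is true. If $n\ge n_0$ and Assumption 3.1 holds, then with probability at least $1-\exp(-n^{1/4})$ Method 2 completes $T=\lfloor n^{1/8}\rfloor$ steps, and*

$$\|c^\nu-c^*\|\le2\sigma_\nu=2\sqrt m\,R\,(1-\epsilon/4)^{\nu/2},\qquad0\le\nu\le T .$$

PROOF: Put

$$q=n^{1/4}\log^2n,\qquad\delta=n^{-1/6},\qquad\omega=\sqrt{Tq/n}.$$

Then $T^2\log n=o(q)$, $T\delta=o(1)$ and $T\omega=o(\delta)$.

Let $e^\nu=c^\nu-c^*$. Since $A(c^\nu)=A^*+Ge^\nu$, the errors depend on $c^*$ only through $e^0$. Given $G$, the law of $e^0$ has a density with respect to $N(0,R^2I)$ whose $L^2$ norm is at most $\exp(1/2)$. By the Cauchy–Schwarz inequality we may therefore assume that $e^0$ has the law $N(0,R^2I)$ and is independent of $G$, provided we bound the probability of failure by $\exp(-q/10)$.

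*Part I (conditioning).* Choose orthonormal vectors $u_0,u_1,\dots$ in $\mathbf R^m$ and orthonormal matrices $U_0,U_1,\dots$ in $\mathcal S$ as the iteration proceeds, so that

$$e^\nu=\sum_{j\le\nu}a_{\nu j}u_j,\qquad Z_\nu\in\operatorname{span}(U_0,\dots,U_\nu).$$

We put $a_{\nu j}=0$ for $j>\nu$. If the method stops, we continue with $Z_\nu=0$. The iteration sees $G$ only through $Gu_0,G^TU_0,Gu_1,G^TU_1,\dots$, in that order.

Let $M=(M_{ij})_{0\le i,j\le T}$ have independent standard normal entries. Obtain $\Gamma_j$ from $Gu_j$ by replacing its component along $U_i$ by $M_{ij}$, for each $i<j$. Obtain $g_i$ from $G^TU_i$ by replacing its component along $u_j$ by $M_{ij}$, for each $j\le i$. At each stage, given the past, the compression of $G$ to the orthogonal complements of the directions already used has independent standard normal entries. Hence

$$\Gamma_0,V_0,W_0,g_0,\Gamma_1,V_1,W_1,g_1,\dots$$

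are standard normal, each independent of all that precedes it.

Define $H_\nu X=\sum_{i\le\nu}\langle U_i,X\rangle g_i$. The number $\langle U_i,Gu_j\rangle$ equals $\langle g_i,u_j\rangle$ if $i<j$, and equals $\langle U_i,\Gamma_j\rangle$ if $j\le i$. In each case the other of these two inner products is $M_{ij}$. It follows that

$$Ge^\nu=\sum_{j\le\nu}a_{\nu j}\Gamma_j+H_{\nu-1}^Te^\nu-\sum_{i<\nu}\sum_{j\le\nu}M_{ij}a_{\nu j}U_i, \tag{3.14}$$

$$G^TZ_\nu=H_\nu Z_\nu+\sum_{j\le\nu}\langle\Gamma_j,Z_\nu\rangle u_j-\sum_{i,j\le\nu}M_{ij}\langle U_i,Z_\nu\rangle u_j. \tag{3.15}$$

As long as $Z_0,\dots,Z_{\nu-1}$ are linearly independent, (3.14) determines unique numbers $\beta_{\nu i}$ such that

$$X_\nu=A^*+\sum_{j\le\nu}a_{\nu j}\Gamma_j+m\sum_{i<\nu}\beta_{\nu i}\big(\Psi_i(X_i)+\zeta_iW_i\big)+\sigma_\nu V_\nu/n. \tag{3.16}$$

Here $\Psi_i=\chi_iF_{\sigma_i^2,h_i}/m$ with $\chi_i=m/b_i$. Our aim is to show that the coefficients $\beta_{\nu i}$ remain small.

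*Part II (uniform estimates).* The coefficients in (3.16) are random, so we first consider fixed ones. Call a choice of $a,\beta,\chi,\zeta$ and thresholds, for all steps up to $T$, a *grid point* if

$$\Big(\sum_ja_{\nu j}^2\Big)^{1/2}\le\tfrac32\sigma_\nu,\qquad\sum_{i<\nu}|\beta_{\nu i}|\sigma_{i+1}\le\delta\sigma_\nu,\qquad0\le\chi_\nu\le1,\qquad0\le\zeta_\nu\le\sigma_\nu, \tag{3.17}$$

and the numbers $a_{\nu j}/\sigma_\nu$, $\beta_{\nu i}\sigma_{i+1}/\sigma_\nu$, $\chi_\nu$ and $\zeta_\nu/\sigma_\nu$ are integer multiples of $n^{-10}$. There are $\exp O(T^2\log n)=e^{o(q)}$ grid points.

For a fixed grid point, (3.16) defines $X_\nu$ recursively as a Lipschitz function of the matrices $\Gamma_j,V_j,W_j$. Each $X_\nu$ has a density, so it is almost surely regular and the chain rule applies. The derivative of $X_\nu$ with respect to $\Gamma_j$ is $\sum_{l\le\nu}a_{lj}D_{\nu l}$, where

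$$D_{\nu\nu}=I,\qquad D_{\nu l}=m\sum_{l\le i<\nu}\beta_{\nu i}\,D\Psi_i(X_i)\,D_{il}\quad(l<\nu). \tag{3.18}$$

Since $\operatorname{Lip}\Psi_i\le6L/m$, induction and (3.17) give

$$\sum_{l\le\nu}\|D_{\nu l}\|\sigma_l\le\frac{\sigma_\nu}{1-6L\delta/\rho}=(1+O(\delta))\sigma_\nu. \tag{3.19}$$

Thus $\Phi=\Psi_\nu(X_\nu)/\sigma_\nu$ has Lipschitz constant $O(1/m)$ as a function of $\Gamma_j$. Lemma 3.6, with $a=\sqrt{qm}$, and a union bound now give the following statement.

(E1) For all grid points and all $j\le\nu\le T$, with $D_j$ the derivative in $\Gamma_j$,
$$|\langle\Gamma_j,\Phi\rangle-\operatorname{tr}D_j\Phi|\le\sqrt{q/m}+\sqrt{qm}\,\big(\|\Phi\|^2+\|D_j\Phi\|^2_{HS}\big).$$

Lemma 3.2(iv) and standard Gaussian tail bounds give two more.

(E2) For all grid points and all $\nu$, the matrix $Y=A^*+\sum_ja_{\nu j}\Gamma_j$ satisfies
$$\Big\|\lambda(Y)-\gamma\Big(\sum_ja_{\nu j}^2\Big)\Big\|_4\le3n^{1/4}\sigma_\nu .$$
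Moreover $|\langle W_i,F(Y)\rangle|\le\sqrt q\,\|F(Y)\|$ for all $i\le T$ and each residual $F$ tried at step $\nu$.

(E3) The Gram matrix of the vectors $g_i/\sqrt m$ is $I+O(\sqrt{q/m})$. The Gram matrix of all the $\Gamma_j/\sqrt N$, $V_j/\sqrt N$, $W_j/\sqrt N$ is $I+O(\sqrt{q/N})$. Also $\|M\|=O(\sqrt q)$ and $\|e^0\|=\sigma_0(1+O(\sqrt{q/m}))$.

Each of the three statements fails with probability at most $e^{-q/3}$.

To apply (E1) to the actual iteration, round its coefficients toward zero to the grid as they are produced, and absorb the rounding error in $V_\nu$. That is, define $V_\nu'$ so that the actual matrices $X_0,\dots,X_\nu$ satisfy (3.16) exactly, with the rounded coefficients and with $V'_\nu$ in place of $V_\nu$. If the coefficients are undefined, or violate (3.17), or if this would make $\|V_\nu'-V_\nu\|>1/n$, put $V_\nu'=V_\nu$ instead.

The shift $V'_\nu-V_\nu$ is known before $V_\nu$ is drawn, and the squared norms of the shifts sum to at most 1. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, an event of probability $p$ for $(\Gamma,V,W)$ has probability at most $2\sqrt p$ for $(\Gamma,V',W)$. Outside an event of probability $\exp(-q/10)$, we may therefore assume (E1) with $V'$ in place of $V$, together with (E2) and (E3). The rest of the proof is deterministic.

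*Part III (induction).* Put $d^0=e^0$ and $d^l=-H_{l-1}Z_{l-1}$ for $l\ge1$. Introduce the normalized quantities

$$\hat Z_l=\frac{\sqrt m\,Z_l}{\sigma_{l+1}},\qquad\hat W_l=\frac{W_l}{\sqrt N},\qquad\hat\zeta_l=\frac{\sqrt{mN}\,\zeta_l}{\sigma_{l+1}}.$$

By (2.6), $\sqrt{\epsilon/2}\le\hat\zeta_l\le1$. The induction hypothesis at $\nu$ is that steps $0,\dots,\nu-1$ have been completed, that

$$\|e^l-d^l\|\le\delta\sigma_l,\qquad\sum_{i<l}|\beta_{li}|\sigma_{i+1}\le\delta\sigma_l\qquad(l\le\nu), \tag{3.20}$$

and that, for $l<\nu$ and $i\ne l$,

$$\|\hat Z_l\|=1+O(\delta),\qquad\langle\hat W_l,\hat Z_l\rangle=\hat\zeta_l+O(\delta),\qquad\langle\hat W_i,\hat Z_l\rangle=O(\delta). \tag{3.21}$$

This is trivial for $\nu=0$. Together with (E3) it implies

$$\|e^l\|=(1+O(\delta))\sigma_l\qquad(l\le\nu), \tag{3.22}$$

which gives the bound in the theorem. It also implies that the coefficients produced so far satisfy (3.17). Since $m\le N$ and $b_i\le6LN$, rounding them changes the right side of (3.16) by $O(n^{-6}\sigma_\nu)$. So the exceptional clause in the definition of $V'$ has not been used.

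We first show that step $\nu$ can be completed. Let $Y$ be the matrix in (E2) for the rounded coefficients. By (3.16), (3.20) and the bound $\|\hat Z_i\|\le2$,

$$\|X_\nu-Y\|=O(\delta\sqrt m\,\sigma_\nu). \tag{3.23}$$

By (3.22), the argument of $\gamma$ in (E2) is $(1+O(\delta))\sigma_\nu^2$. Since $\|\dot\gamma\|^2=\kappa/4\tau$, Lemma 3.2(iii) shows that replacing this argument by $\sigma_\nu^2$ moves $\gamma$ by $O(\delta\sigma_\nu\kappa(\sigma_\nu^2)^{1/2})$. As $m\le\kappa$, the Hoffman–Wielandt inequality gives (3.11) for $X_\nu$. Lemma 3.5 then provides an acceptable threshold.

By (2.6) and (3.23), $\Psi_\nu(X_\nu)=\Psi_\nu(Y)+O(\delta\sigma_\nu/\sqrt m)$. Hence (E2) gives $\langle\hat W_i,\Psi_\nu(X_\nu)\rangle=O(\delta\sigma_\nu/\sqrt m)$ for all $i$. With (E3) and Step 3 this proves (3.21) for $l=\nu$. The constants do not grow with $\nu$, since (3.23) used only $\|\hat Z_i\|\le2$.

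Because $T\delta=o(1)$, the matrix $(\langle\hat W_i,\hat Z_l\rangle)_{i,l\le\nu}$ is diagonally dominant by a fixed margin. Thus $Z_0,\dots,Z_\nu$ are linearly independent, and for all scalars $y_l$,

$$\sum_{l\le\nu}|y_l|=O(T)\,\Big\|\sum_{l\le\nu}y_l\hat Z_l\Big\|. \tag{3.24}$$

Next we compute $e^{\nu+1}$. Using the rounded coefficients, let $\theta_l=\operatorname{tr}\big(D\Psi_\nu(X_\nu)D_{\nu l}\big)$. The definition of $b_\nu$ gives $\theta_\nu=1+O(n^{-8})$. Rounding toward zero preserves (2.6). So for $l<\nu$, (3.18) gives

$$|\theta_l|\le\alpha\rho^2\sum_{l\le i<\nu}|\beta_{\nu i}|\,\|D_{il}\| .$$

With (3.19) and (3.20) we obtain the basic contraction

$$\sum_{l<\nu}|\theta_l|\sigma_l\le\alpha\rho^2(1+O(\delta))\sum_{i<\nu}|\beta_{\nu i}|\sigma_i\le(\alpha+O(\delta))\,\delta\sigma_{\nu+1}. \tag{3.25}$$

By (2.6) and (3.19), the right side of (E1) is $O(\sqrt{q/m})$. By (E3), $\zeta_\nu\langle\Gamma_j,W_\nu\rangle=O(\sigma_\nu\sqrt{q/m})$. Therefore

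$$\langle\Gamma_j,Z_\nu\rangle=a_{\nu j}+\sum_{l<\nu}\theta_la_{lj}+O(\sigma_\nu\sqrt{q/m}).$$

Substitute this in (3.15). In $e^{\nu+1}=e^\nu-G^TZ_\nu$ the term $e^\nu$ cancels, leaving

$$e^{\nu+1}=d^{\nu+1}-\sum_{l<\nu}\theta_le^l+O(\omega\sigma_\nu). \tag{3.26}$$

Since $\alpha<1$, the first inequality of (3.20) at $\nu+1$ follows from (3.22), (3.25) and (3.26).

Finally we compute the new coefficients $\beta_{\nu+1,i}$. By (E3), $\|H_\nu\|\le2\sqrt m$ and

$$H_\nu^Td^l=-mZ_{l-1}+O(\sqrt q\,\sigma_l)\qquad(0\le l\le\nu+1).$$

For $l=0$ this holds because $\langle g_i,u_0\rangle=M_{i0}$ and $Z_{-1}=0$. Apply $H_\nu^T$ to (3.26), and replace each $e^l$ with $l<\nu$ by $d^l$, using (3.20) and (3.25). Then (3.14) becomes

$$Ge^{\nu+1}+mZ_\nu=\sum_{j\le\nu+1}a_{\nu+1,j}\Gamma_j+m\sum_{l<\nu}\theta_lZ_{l-1}+E,$$

where $E\in\operatorname{span}(Z_0,\dots,Z_\nu)$ and $\|E\|=O(\sqrt m\,(\omega+\delta^2)\sigma_\nu)$. Expanding $E$ by means of (3.24), we conclude that

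$$\sum_{i\le\nu}|\beta_{\nu+1,i}|\sigma_{i+1}\le\sum_{l<\nu}|\theta_l|\sigma_l+O\big(T(\omega+\delta^2)\sigma_\nu\big)\le(\alpha+o(1))\,\delta\sigma_{\nu+1}.$$

This is the second inequality of (3.20), and the induction is complete. ∎

We now pass to the local method. Let $\Delta$ be the least distance between distinct eigenvalues of $A^*$, with $\Delta=\infty$ if there is only one. The argument is close to that of Friedland, Nocedal and Overton for their Modified Method I.

THEOREM 3.2. *In addition to the hypotheses of Theorem 3.1, suppose that $\Delta\ge n^6\sigma_T$. Start Method 1 at $c^T$ with tolerance $n^2\sigma_T$. If $n_0$ is large enough, then with probability at least $1-2\exp(-n^{1/4})$ the method finds the correct multiplicities and converges quadratically to $c^*$.*

PROOF: The matrix $\Pi_{Q^*}G$ has independent standard normal entries and $d\ge m/(1-\epsilon)$ rows. By the usual bounds for extreme singular values (Davidson and Szarek (2001)), its least singular value is at least 1, and $\|G\|\le3n$, except with probability exponentially small in $n$. Assume this and the conclusion of Theorem 3.1.

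Let $\|c-c^*\|\le2\sigma_T$, and put $E=G(c-c^*)$. Then $\|E\|\le6n\sigma_T\le6\Delta/n^5$, so the groups are the correct ones. By the theorem of Davis and Kahan (1970), each $Q_j$ is within $O(\|E\|/\Delta)$ of an orthonormal basis of the corresponding eigenspace of $A^*$. Hence the least singular value of $\Pi_QG$ is at least $\frac12$, and Step 2 gives $\|\bar c-c^*\|\le2\|\Pi_QA^*\|$.

Let $\mu_j$ be the $j$th distinct eigenvalue of $A^*$, and let $B_j=(A^*-\mu_jI)Q_j$. Then

$$[B_1\dots B_r]=Q\,diag\big(\lambda(A(c))-\lambda^*\big)-EQ$$

has Frobenius norm at most $2\|E\|$. Also $Q_j^T(A^*-\mu_jI)Q_j=B_j^T(A^*-\mu_jI)^+B_j$, where $+$ denotes the pseudoinverse. Thus $\|\Pi_QA^*\|\le4\|E\|^2/\Delta$, and

$$\|\bar c-c^*\|\le72n^2\|c-c^*\|^2/\Delta\le\tfrac12\|c-c^*\| .$$

The result follows by induction. ∎

For the square problem with one multiple eigenvalue, these results locate the critical multiplicity.

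COROLLARY 3.1. *Let $m=n$, let Assumption 3.1(i)–(ii) hold, and let $A^*$ have one eigenvalue of multiplicity $t$, the others being simple. Fix $\epsilon\in(0,1)$. If $t\ge(1+\epsilon)\sqrt{2n}$ and $n$ is large, the conclusion of Theorem 3.1 holds with $\epsilon/2$ in place of $\epsilon$. So does that of Theorem 3.2, under its separation condition. If $t\le\sqrt{2n}-1$, then almost surely $c^*$ is not isolated among the points at which $A(c)$ has an eigenvalue of multiplicity $t$.*

PROOF: In the first case $t\ge t_0$ and $s\ge(1+\epsilon)n$ for large $n$, so $n\le(1-\epsilon/2)s$. In the second case $d<n$, and Proposition 2.1 applies. ∎

## §4. CONCLUDING REMARKS

The critical value $\sqrt{2n}$ agrees with the relation $n=t(t+1)/2$ which Friedland, Nocedal and Overton discuss for the problem of communality. There it describes when the number of equations equals the number of unknowns. For Gaussian families it also describes, asymptotically, when the solution can be found without a starting guess and without knowing the multiple eigenvalue. We have not proved this for the problem of communality itself. Sections 3.1 and 3.2 concern only the spectrum, but §3.3 depends on the basis matrices being Gaussian.

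The multiplicities below $t_0$ which are omitted from (1.3) would contribute at most $t_0n/2$ to $s$. The bound on $m$ is therefore also asymptotically sharp for arbitrary multiplicities whenever $d/n\to\infty$. Our results say nothing about spectra consisting, for example, entirely of double eigenvalues.

Finally, the analysis assumes exact arithmetic, including the computation of eigenvectors and of the minimizer $P$. The constants $t_0$ and $n_0$ given by the proofs are very large, and we report no numerical experiments.
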